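# Limitations for delayed nonlinear observation over erasure channel, and their sharpness for almost every system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the state of a chaotic system from outputs that carry a small noise $\sigma$ and are erased independently with probability $1-p$. The observer is arbitrary and may wait $\ell\log(1/\sigma)$ steps before reporting a state. The plant is a $C^r$ local diffeomorphism of a torus of dimension at least two, with $2\le r<\infty$ and no process noise. The mean square error is measured on a window of length proportional to $\log(1/\sigma)$. For Lebesgue almost every trajectory whose Lyapunov exponents exist and whose largest exponent $\lambda_1$ is positive, we prove that the error is at least $\sigma^{\kappa+o(1)}$, with $\kappa$ explicit in $p$, $\ell$ and the exponents. For almost every plant and output map, in the sense of prevalence, the bound is attained, even with one output. For these systems the critical erasure probability rises from $e^{-2\lambda_1}$ at zero delay to $e^{-2H/d}$, where $H$ is the sum of the positive exponents and $d$ is the Kaplan–Yorke dimension. No larger $\ell$ raises it further. Neither hyperbolicity nor ergodicity is assumed.

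## I. Introduction

Estimation over erasure channels is well understood for linear time invariant systems. The Kalman filter has a critical erasure probability [1]. It equals the inverse square of the spectral radius for non-degenerate systems [2], and the general case is treated in [3]. Less is known for nonlinear systems. Diwadkar and Vaidya [4] considered observers with a fixed output injection and $M$ outputs. Assuming that all Lyapunov exponents are positive, they obtained the necessary condition

$$M\log(1-p)+2H_\mu(f)<0 \tag{1}$$

for mean square exponential stability, where $H_\mu(f)$ is the entropy of the physical measure. For the Hénon map, which has a negative exponent, they supported the critical erasure probability $e^{-2\lambda_1}$ by simulation. They pointed to estimation as the harder problem. Related conditions for stabilization appear in [5], and entropy bounds for finite capacity channels with coding appear in [6]. In time series analysis, gaps in chaotic records are filled numerically in [7], and delay embeddings with erased coordinates are studied on fixed windows in [8]. In [9], trajectories that approach each other in both time directions are shown to obstruct denoising. These works do not decide which limitations persist when the observer has no prescribed structure, or whether entropy is then still the relevant quantity.

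In this paper we answer both questions for small output noise $\sigma$. The observer may be any function of the data and may use a delay of $\ell\log(1/\sigma)$ steps. As in [4], the expectation is taken with the trajectory fixed. Put $\beta=-\log(1-p)$, and let $\lambda_k$ be the smallest nonnegative Lyapunov exponent. In the setting of Section II, for almost every system and almost every chaotic trajectory, the optimal mean square error is $\sigma^{\kappa+o(1)}$ with

$$\kappa=\min\Big\{\frac{\beta d}{H},\ \ \beta\Big(\ell+\frac1{\lambda_1}\Big),\ \ 2+\beta\ell,\ \ 2+2\lambda_k\ell\Big\}. \tag{2}$$

For large $\ell$, the error can therefore be held at the noise level if and only if

$$d\log(1-p)+2H\le0 . \tag{3}$$

This has the form of (1), with the Kaplan–Yorke dimension in place of the number of outputs. The limitation (3) is invisible in the linearized error dynamics. It arises because a long burst of erasures hides many distant trajectories that agree with the data on both sides of the burst.

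The paper makes three contributions. First, the lower bound given by (2) is proved for every plant, output map and observer in our setting. Second, it is shown to be attained for almost every plant, and for every two-dimensional diffeomorphism, with almost every output map. Third, the optimal exponent is computed for every nonsingular linear map of the torus with an unstable eigenvalue, again with almost every output map. This shows that exceptional plants exist.

The covering argument that we use goes back to Douady and Oesterlé [10]. Averaging over perturbations to exclude coincidences follows the approach of [11], [12] and [13]. The random maps of [12] are redrawn at each step, whereas our plant is fixed for all time.

Section II sets up the problem, and Section III contains the results and their proofs. Examples follow in Section IV and conclusions in Section V.

## II. Preliminaries

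Let $X=\mathbb R^N/\mathbb Z^N$ with $N\ge2$. We write $|x-x'|$ for the distance on $X$, and $x-x'$ for the shortest vector between nearby points. The system is

$$x_{t+1}=f(x_t),\qquad y_t=\xi_t\big(h(x_t)+\sigma v_t\big),\qquad t\ge0. \tag{4}$$

The noise level is $\sigma=e^{-L}$, and $L\to\infty$ through the integers. For any point $z_0$ we write $z_t=f^t(z_0)$.

**Assumption 1.** The map $f:X\to X$ is a $C^r$ local diffeomorphism and $h:X\to\mathbb R^M$ is $C^r$, where $2\le r<\infty$ and $M\ge1$. The $\xi_t\in\{0,1\}$ are IID with $\mathrm{Prob}(\xi_t=1)=p\in(0,1)$. The $v_t$ are IID, independent of the erasures, and have finite moments of all orders. Their density $\varphi$ satisfies $\int|\varphi(v+a)-\varphi(v)|\,dv\le C|a|$.

Gaussian noise and uniform noise on a cube are both allowed.

**Definition 2 (Observer with delay).** Fix $\ell\ge0$ and $\theta>0$, and put $\Delta=\lfloor\ell L\rfloor$. An observer specifies, for each $L$ and $t$, an estimate $\hat x_t\in X$ that is a measurable function of $(y_j,\xi_j)_{j\le t+\Delta}$. Its error is

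$$\mathcal E_L(x_0)=\max_{\theta L\le t\le2\theta L}E_{\xi,v}\,|x_t-\hat x_t|^2 .$$

The observer is *noise limited* at $x_0$ if $\mathcal E_L(x_0)\le\sigma^{2-o(1)}$.

**Definition 3 (Lyapunov exponents and dimension).** Let $s_1\ge\dots\ge s_N$ denote singular values. A point $x_0$ is *chaotic* if all the limits $\lambda_i=\lim_t t^{-1}\log s_i(Df^t(x_0))$ exist and $\lambda_1>0$. Let $k$ be the last index with $\lambda_k\ge0$, and put

$$H=\sum_{i\le k}\lambda_i,\qquad d=\min_{m\ge0}\ \sum_{i=1}^N(1+m\lambda_i)^+ . \tag{5}$$

The function minimized in (5) is convex and piecewise linear. If $\sum_i\lambda_i\ge0$, a minimizer is $m^*=0$ and $d=N$. Otherwise, let $j$ be the last index with $\lambda_1+\dots+\lambda_j\ge0$. Then $m^*=1/|\lambda_{j+1}|$ is a minimizer, and

$$d=j+\frac{\lambda_1+\dots+\lambda_j}{|\lambda_{j+1}|}.$$

Thus $d$ is the Kaplan–Yorke dimension [14]. We use it only as a function of the exponents. Both $H$ and $d$ are continuous where $\lambda_1>0$. Since $d\ge k+m^*H$,

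$$d/H\ge1/\lambda_1,\qquad d/H\ge m^*. \tag{6}$$

We denote by $\mathcal C$ the set of chaotic points for which

$$\theta>d/H,\qquad\text{and}\qquad \theta|\lambda_{k+1}|\ge\ell\lambda_k\ \text{ if }k<N. \tag{7}$$

Every chaotic point satisfies (7) once $\theta$ is large. We write $\kappa(\tau)$ for the right side of (2) with $d/H$ replaced by $\tau$, so that $\kappa=\kappa(d/H)$.

We next specify the meaning of "almost every system", following the idea of prevalence [15]. Fix a smooth function $\chi:\mathbb R^N\to[0,1]$ that equals $1$ on $[-2,2]^N$ and is supported in $(-3,3)^N$. Put $\chi_0=\chi$ and $\chi_i(z)=z_i\chi(z)$. For each $i$ choose $j\ne i$ and put $Z_i=(\partial_j\chi_j)\mathbf e_i-(\partial_i\chi_j)\mathbf e_j$. This vector field is divergence free and equals $\mathbf e_i$ on $[-2,2]^N$.

Consider the indices $\alpha=(q,c)$, with level $q\ge3$ and center $c\in2^{-q}\mathbb Z^N/\mathbb Z^N$, listed by increasing level. The *cube* of $\alpha$ is $Q_\alpha=c+2^{-q}[-3,3]^N$, and its *core* is $c+2^{-q}[-1,1]^N$. Fix a small $\nu>0$. Let $a_{\alpha,i}$ and $w_{\alpha,i}$ be independent and uniform on $[-\nu_q,\nu_q]$, where $\nu_q=\nu2^{-q(r+N+1)}$. Let $\phi_\alpha$ be the time-one map of $\sum_{i=1}^Na_{\alpha,i}Z_i(2^q(z-c))$. It is the identity outside $Q_\alpha$ and the translation by $a_\alpha$ on the core. Define

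$$\phi=\cdots\circ\phi_{\alpha_2}\circ\phi_{\alpha_1},\qquad g(z)=\sum_\alpha\sum_{i=0}^Nw_{\alpha,i}\,\chi_i(2^q(z-c)).$$

We have $\sum_\alpha\|\phi_\alpha-\mathrm{id}\|_{C^r}\le C\nu$ and $\|g\|_{C^r}\le C\nu$. For small $\nu$, the composition therefore converges in $C^r$ to a volume preserving diffeomorphism. Its initial segments and its tails are bi-Lipschitz with constant $2$.

**Definition 4 (Almost every system).** A property holds for *almost every* $f$ if, for every $C^r$ local diffeomorphism $f_0$, it holds almost surely for $f=f_0\circ\phi$. It holds for *almost every* $h$ if, for every $C^r$ map $h_0$, it holds almost surely for $h=h_0+g\,\mathbf e_1$.

**Remark 5.** Since $\nu$ can be arbitrarily small, the systems covered by our results are $C^r$ dense. Since $\phi$ preserves volume, they are also dense among volume preserving plants. The criterion in Definition 2 differs from the noise-free stability used in [4], and we do not assume the observability rank condition used there.

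## III. Main results

Fix an integer $\Theta\ge2\theta+\ell+1$ and put $T=\Theta L$. All times lie in $[0,T]$. Choose $K\ge3$ so that $K/2$ bounds $\|Df\|$, $\|(Df)^{-1}\|$, $\|D^2f\|$ and $\|Dh\|$, uniformly over the perturbations above. The chain rule gives $\|D^2f^b\|\le K^{2b}$.

Let $\epsilon$ be the reciprocal of an integer greater than $r+N+8$, and put

$$\omega=\sigma^{\epsilon^2},\qquad\delta=\sigma^\epsilon,\qquad\rho=\sigma\delta^{-4}.$$

Thus $\sigma\ll\rho\ll\delta\ll\omega\ll1$. Estimates are asserted for fixed $\epsilon$ and large $L$. We write $a\lesssim b$ if $a\le\sigma^{-C\epsilon}b$, with $C$ independent of $\epsilon$, $L$, the trajectories and their exponents. Fixed powers of $L$, $1/\delta$ and $1/\omega$ are $\lesssim1$. Only countably many pairs $(\epsilon,\Theta)$ occur, so null sets can be discarded for all of them at once.

### A. Trajectories at finite resolution

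Let $\lambda$ be a vector with $\log K\ge\lambda_1\ge\dots\ge\lambda_N\ge-\log K$ and $\lambda_1>0$. Put $\Lambda=\mathrm{diag}(e^{\lambda_i})$. A segment $x_s,\dots,x_u$ is *$\lambda$-regular* if there are matrices $V_s,\dots,V_u$ with

$$Df(x_t)V_t=V_{t+1}\Lambda\quad(s\le t<u),\qquad\|V_t\|,\ \|V_t^{-1}\|\le1/\omega .$$

Let $R_\lambda$ be the compact set of initial points that are $\lambda$-regular on $[0,T]$. Let $\mathcal G_L$ be the set of such vectors $\lambda$ that lie in $L^{-1}\mathbb Z^N$. It has $O(L^N)$ elements.

**Lemma 6.** Let $x_0$ be chaotic with exponents $\lambda$, and put $\lambda^L_i=\lfloor L\lambda_i\rfloor/L$. For large $L$, we have $\lambda^L\in\mathcal G_L$ and $x_0\in R_\lambda\cap R_{\lambda^L}$.

*Proof.* We use the deterministic part of the multiplicative ergodic theorem [16, Proposition 1.3]. It states that if the singular values of the products of a bounded matrix sequence have exponential rates $\lambda_i$, then there is a basis whose $i$-th vector grows at rate $\lambda_i$.

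Let $V_0$ have this basis as columns, and put $V_t=Df^t(x_0)V_0\Lambda^{-t}$. Then $\|V_t\|=e^{o(t)}$ and $|\det V_t|=e^{o(t)}$. Hence $\max_{t\le T}\|V_t^{\pm1}\|=e^{o(L)}$. Replacing $\lambda$ by $\lambda^L$ changes these norms by a factor of at most $e^\Theta$. ∎

Suppose that $z_t$ and $z'_t$ lie within $3\delta$ of the point $x_t$ of a regular segment. By the mean value theorem, $e_t=V_t^{-1}(z_t-z'_t)$ satisfies

$$e_{t+1}=(\Lambda+E_t)e_t,\qquad\|E_t\|\le3K\delta/\omega^2\le\sqrt\delta . \tag{8}$$

Tangent vectors along $z$ obey an equation of the same form. Note that $T\sqrt\delta\to0$.

**Lemma 7.** Let $x_s,\dots,x_u$ be $\lambda$-regular, and let $x'$ be a trajectory with $|x'_s-x_s|\le\rho$. For $s\le t\le u$:

1. $|x'_t-x_t|\lesssim\sigma e^{\lambda_1(t-s)}$.
2. If also $|x'_u-x_u|\le\rho$, and the trajectories stay within $\delta$ on $[s,u]$, then $|x'_t-x_t|\lesssim\sigma W_t$. Here $W_t=e^{-\lambda_k(u-t)}+e^{\lambda_{k+1}(t-s)}$, and the second term is omitted if $k=N$.

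*Proof.* Part 1 follows from (8) up to and including the first time at which the distance exceeds $\delta$. From then on $1\lesssim\sigma e^{\lambda_1(t-s)}$, and the claim holds because $X$ is bounded.

For part 2, put $Y=\max_t|e_t|/W_t$. Solve coordinate $i$ of (8) backward from $u$ if $i\le k$, and forward from $s$ if $i>k$. We have $e^{-\lambda_k(j-t)}W_j\le W_t$ for $j\ge t$, and $e^{\lambda_{k+1}(t-j)}W_j\le W_t$ for $j\le t$. Every coordinate of $e_t$ is therefore at most $(\rho/\omega+KT\sqrt\delta\,Y)W_t$ in modulus. Hence $Y\le2\sqrt N\rho/\omega$. ∎

The next two lemmas bound the volume of a tube of trajectories and the number of tubes.

**Lemma 8.** Let $t_1\ge\dots\ge t_N\ge0$, let $x_0,\dots,x_{t_1}$ be $\lambda$-regular, and let $\eta_1,\dots,\eta_N>0$. The set of $z_0$ such that

$$|z_t-x_t|\le2\delta\quad(0\le t\le t_1),\qquad|z_{t_i}-x_{t_i}|\le\eta_i\quad(1\le i\le N)$$

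has volume $\lesssim\prod_i\eta_ie^{-\lambda_it_i}$.

*Proof.* Take any matrices with $\|E_t\|\le\sqrt\delta$. Let $J$ be the matrix whose $i$-th row is row $i$ of $(\Lambda+E_{t_i-1})\cdots(\Lambda+E_0)$. We first show that

$$\det J=(1+o(1))\prod_ie^{\lambda_it_i}. \tag{9}$$

Build the exterior product of the rows backward in time. At time $t_i$, multiply by the covector $\mathbf e_i^*$. This operation has norm at most one. To pass from time $t$ to $t-1$, pull back by $\Lambda+E_{t-1}$. The form then has degree $n=\#\{i:t_i\ge t\}$, and we divide the step by $\|\wedge^n\Lambda\|=e^{\lambda_1+\dots+\lambda_n}$.

Each normalized step is within $C\sqrt\delta$ of the step with $E=0$, which has norm one. The result is thus within $(1+C\sqrt\delta)^T-1=o(1)$ of $\mathbf e_1^*\wedge\dots\wedge\mathbf e_N^*$. The divisors multiply to $\prod_ie^{\lambda_it_i}$, which proves (9).

On the open set where $|z_t-x_t|<3\delta$ for all $t\le t_1$, let $\Gamma_i(z_0)$ be coordinate $i$ of $V_{t_i}^{-1}(z_{t_i}-x_{t_i})$. By (8), $\Gamma(z_0)-\Gamma(z'_0)=JV_0^{-1}(z_0-z'_0)$ for some $J$ as above, and $D\Gamma$ has the same form. So $\Gamma$ is injective, with Jacobian at least $\frac12\omega^N\prod_ie^{\lambda_it_i}$ in modulus. It maps the set in question into a box with sides $2\eta_i/\omega$. A change of variables finishes the proof. ∎

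**Lemma 9.** Let $0\le\gamma\le\log K$. Let $S$ be a Borel set of diameter at most $\eta\le\delta$, whose points are $\lambda$-regular on $[0,n]$. Then $S$ can be divided into $\lesssim\exp\big(n\sum_i(\lambda_i+\gamma)^+\big)$ Borel parts $S'$ with

$$\operatorname{diam}f^t(S')\le\delta^{-1}\eta e^{-\gamma t}\qquad(0\le t\le n).$$

For $\gamma=0$, the number of parts is $\lesssim e^{Hn}$.

*Proof.* Put $b=\lfloor\epsilon L/(3\log K)\rfloor$, so that $K^{3b}\le1/\delta$. We arrange inductively that each part has diameter at most $\eta'=\eta e^{-\gamma t}$ at the times $t$ divisible by $b$. Fix a trajectory $x$ in such a part. Every other trajectory $z$ in the part satisfies

$$\big|z_{t+b}-x_{t+b}-V_{t+b}\Lambda^bV_t^{-1}(z_t-x_t)\big|\le K^{2b}\eta'^2\le\eta'e^{-\gamma b}.$$

Sort these trajectories by the grid cube of side $\omega\eta'e^{-\gamma b}$ that contains $\Lambda^bV_t^{-1}(z_t-x_t)$. This gives at most $C\omega^{-2N}\exp\big(b\sum_i(\lambda_i+\gamma)^+\big)$ classes. Each has diameter at most $C\eta'e^{-\gamma b}$ at time $t+b$, and a bounded further subdivision completes the step.

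There are at most $C/\epsilon$ steps, and $(C\omega^{-2N})^{C/\epsilon}\lesssim1$. At intermediate times the diameter bound loses a factor of at most $K^{2b}\le1/\delta$. ∎

### B. Limitation for every observer

**Theorem 10 (All systems and all observers).** Under Assumption 1, every observer satisfies

$$\mathcal E_L(x_0)\ge\sigma^{\kappa+o(1)}$$

for Lebesgue almost every chaotic $x_0$ with $d/H<\theta$. The same holds for $N=1$, and for time varying outputs $h_t$ with a common Lipschitz constant.

*Proof.* Fix $\lambda\in\mathcal G_L$. A *test* consists of an interval $G$ of times, a set $I\subset[\theta L,2\theta L]$, and a tolerance $\eta$. Let $\pi(x_0)$ be the probability that $|x_t-\hat x_t|\le\eta$ for all $t\in I$, given that all of $G$ is erased.

Suppose that $R_\lambda$ is divided into $\mathcal N$ cells with two properties.

- Trajectories in one cell are within $\sigma\delta$ of each other on $[0,\max I+\Delta]\setminus G$.
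- For each cell and each sequence $(c_t)$, the points of the cell with $|x_t-c_t|\le\eta$ on $I$ have volume at most $\mathcal V$.

Within a cell, the conditional laws of the data used by the tested estimates differ by at most $CT\delta$ in total variation. Replace them by the law for one representative. The estimates then do not depend on the point of the cell, so

$$\int_{R_\lambda}\pi(x_0)\,dx_0\le\mathcal N\mathcal V+CT\delta. \tag{10}$$

To bound $\mathcal V$ we apply Lemma 8, taking any point of the set being measured as reference. To construct cells, divide $X$ into sets of diameter $\sigma\delta^2$ and apply Lemma 9. Resolution $\sigma\delta$ on $[0,n]$ then requires

$$\lesssim\sigma^{-N}e^{Hn}\quad\text{cells}. \tag{11}$$

Put $s=\lceil\theta L\rceil$, and let $C_1$ be a large constant. We use the following tests whenever $I$ fits in the window.

*(a) A burst with data on both sides.* Take $u=s+\lceil(d+C_1\epsilon)L/H\rceil$, $G=I=(s,u)$ and $\eta=\delta$.

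We claim that $f^u(R_\lambda)$ can be covered by $\lesssim\sigma^{-d}$ sets of diameter $K\sigma$. This is trivial if $m^*=0$. Otherwise put $n=\lfloor m^*L\rfloor$, which is at most $u$ by (6). Divide $f^{u-n}(R_\lambda)$ into $\lesssim1$ sets of diameter $\delta$, and apply Lemma 9 with $\gamma=1/m^*$. The claim follows from (5).

Refine this cover to diameter $\sigma\delta^2$, apply Lemma 9 with $\gamma=0$ on $[u,T]$, and intersect with the cells (11) for $[0,s]$. This gives

$$\mathcal N\lesssim\sigma^{-N-d}e^{H(T-u+s)}.$$

In Lemma 8, take $t_i=T$ for $i\le k$, $t_i=0$ for $i>k$, and $\eta_i=\sigma$. Then $\mathcal V\lesssim\sigma^Ne^{-HT}$. Hence $\mathcal N\mathcal V\lesssim\sigma^{-d}e^{-H(u-s)}$.

*(b) A burst that outlasts the delay.* Take $u=s+\lceil(1+C_1\epsilon)L/\lambda_1\rceil$, $I=(s,u]$, $G=(s,u+\Delta]$ and $\eta=\delta$. Use (11) on $[0,s]$. In Lemma 8, take $t_1=u$ and $\eta_1=2\delta$. Take $t_i=s$ for $1<i\le k$ and $t_i=0$ for $i>k$, with radii $\sigma$. Then $\mathcal N\mathcal V\lesssim\sigma^{-1}e^{-\lambda_1(u-s)}$.

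*(c) The noise floor.* For each $u\in\{s,s+\Delta\}$, take $I=\{s\}$, $G=(u,s+\Delta]$ and $\eta=\sigma^{1+C_1\epsilon}e^{-\lambda_k(u-s)}$. Use (11) on $[0,u]$. In Lemma 8, take $t_k=s$ and $\eta_k=2\eta$. Take $t_i=u$ for $i<k$ and $t_i=0$ for $i>k$, with radii $\sigma$. Then $\mathcal N\mathcal V\lesssim\sigma^{-1}\eta e^{\lambda_k(u-s)}$.

In every case $\mathcal N\mathcal V\lesssim\sigma^{C_1\epsilon}$, with an implied constant independent of $C_1$. Choose $C_1$ so that $\mathcal N\mathcal V\le\delta$. By (10), the set $\{x_0\in R_\lambda:\pi(x_0)>1/2\}$ has volume at most $CT\delta$. These volumes are summable over the tests, over $\lambda\in\mathcal G_L$ and over $L$.

By the Borel–Cantelli lemma and Lemma 6, almost every chaotic $x_0$ satisfies

$$(T+1)\,\mathcal E_L(x_0)\ge\tfrac12e^{-\beta|G|}\eta^2$$

for all large $L$ and each test associated with $\lambda^L$. If $\theta>d/H$, all the tests fit in the window for small $\epsilon$, by (6). The vectors $\lambda^L$ and $\lambda$ have the same index $k$. Letting $L\to\infty$ and then $\epsilon\to0$ gives the four terms of (2).

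Only the Lipschitz bound on the output was used, and $N\ge2$ was not needed. ∎

### C. Attaining the limitation

We first show that typical chaotic trajectories have no close returns. The counting idea is related to the one used for short returns in [17].

**Lemma 11.** Let $0<c<1$. For almost every chaotic $x_0$ and all large $L$, we have $|x_i-x_j|\ge\sigma^c$ whenever $0\le i<j\le T$.

*Proof.* Fix $H_0>0$. We apply the preceding lemmas with $\Theta+1$ in place of $\Theta$, and with $\epsilon<c/2$ to be chosen. Put $b=\lfloor cL/(2\log K)\rfloor$. Fix $i<j$ and $\lambda\in\mathcal G_L$ with $H\ge H_0$. By Lemma 9, $R_\lambda$ splits into $\lesssim e^{Hj}$ cells of resolution $\delta$ on $[0,j]$.

If $|z_i-z_j|<\sigma^c$, then $|z_t-z_{t-(j-i)}|\le\sigma^{c/2}$ for $j\le t\le j+b$. At most $b$ such backward steps lead to a time in $[0,j]$. Two points of one cell that both have this return therefore stay within $\delta+2b\sigma^{c/2}\le2\delta$ on $[0,j+b]$. By Lemma 8, these points occupy volume $\lesssim e^{-H(j+b)}$ in each cell.

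Summing over the cells, $i$, $j$ and $\lambda$ gives a total volume $\lesssim e^{-H_0b}$. This is summable in $L$ when $\epsilon$ is small. Apply the Borel–Cantelli lemma and Lemma 6, and let $H_0\to0$. ∎

Call $x_0$ *admissible* if it lies in $R_\lambda$ for some $\lambda\in\mathcal G_L$ and $|x_i-x_j|\ge\omega$ for $0\le i<j\le T$. The admissible set is compact. By Lemmas 6 and 11, almost every chaotic point is admissible for all large $L$.

The next lemma shows that one typical output is as informative as the full state, except at a bounded number of times.

**Lemma 12.** Fix $f$. For almost every $h$ there is $m_0=m_0(\epsilon,\Theta)$ such that the following holds for almost every $x_0$ and all large $L$. If $x_0$ is admissible and $x'$ is any trajectory, then fewer than $m_0$ times $t\le T$ satisfy both

$$|h(x_t)-h(x'_t)|\le2\sigma/\delta\qquad\text{and}\qquad|x_t-x'_t|>\rho .$$

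*Proof.* Put $\Xi=(\chi_0,\dots,\chi_N)$. For $z\in[-1,1]^N$ and any $z'$, both $1-\chi(z')$ and $\chi(z')|z-z'|$ are at most $C|\Xi(z)-\Xi(z')|$. Hence

$$|\Xi(z)-\Xi(z')|\ge C^{-1}\min\{1,|z-z'|\}. \tag{12}$$

Fix an admissible $x_0$ and a $\sigma K^{-T}$-net of $X$ with at most $\sigma^{-C}$ points. If the conclusion fails, there are a net point $z_0$ and $m_0$ times at which

$$|h(x_t)-h(z_t)|\le3\sigma/\delta,\qquad|x_t-z_t|\ge\rho/2 . \tag{13}$$

Fix $z_0$ and $m_0$ times satisfying the second inequality. Let $q$ be the first level with $2^{-q}\le\omega/(20\sqrt N)$. Then $\nu_q\ge\delta$. For each of these times $t$, choose a cube $Q(t)$ of level $q$ whose core contains $x_t$. Admissibility makes these cubes disjoint. By (12), some coefficient $w(t)$ belonging to $Q(t)$ enters $h(x_t)-h(z_t)$ with slope at least $\rho/C$ in modulus.

Draw an edge from $t'$ to $t\ne t'$ when $z_{t'}\in Q(t)$. Each vertex has at most one outgoing edge, so the graph is 3-colorable. It therefore has an independent set of size at least $m_0/3$.

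Condition on all coefficients other than the $w(t)$ of this set. At each of its times, the first inequality of (13) involves only its own $w(t)$, and has probability at most $C\sigma/(\delta\rho\nu_q)\le\delta$. The total probability of failure is thus at most

$$\sigma^{-C}(T+1)^{m_0}\delta^{m_0/3}.$$

This is summable in $L$ when $m_0$ is large. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

It remains to exclude trajectories that leave the true one during a burst and rejoin it afterwards.

**Definition 13 (Bridging time).** A point $x_0$ has *bridging time* $\tau$ if the following holds for every $\tau'<\tau$, all sufficiently small $\epsilon$, and all large $L$. Suppose that $x'_0$ is admissible, $s<u\le T-L$, $u-s\le\tau'L$, and

$$|x_s-x'_s|\le\rho,\qquad|x_u-x'_u|\le\rho. \tag{14}$$

Then $|x_t-x'_t|\le\delta$ for all $t\in[s,u]$.

**Lemma 14.** For almost every $f$, almost every chaotic point has bridging time $d/H$.

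*Proof.* Fix $f_0$ and $x_0$, and regard $f=f_0\circ\phi$ as random. Let $\mathcal B_L$ be the event that $x_0$ is admissible and there exist $\lambda'\in\mathcal G_L$, an admissible $x'_0\in R_{\lambda'}$, and times $s<j<u$ such that:

- (14) holds;
- $j$ is the last time in $[s,u]$ with $|x_j-x'_j|>\delta$;
- $H(\lambda')(u-s)\le(d(\lambda')-C_1\epsilon)L$.

We show that $\mathrm{Prob}(\mathcal B_L)\le\delta$ for a suitable constant $C_1$.

*Step 1: one coefficient moves $x$ and does not move $x'$.* Let $q$ be the first level with $2^{-q}\le\delta/(12\sqrt N)$. For an index $\alpha$ of this level, write $\phi=\psi_2\circ\phi_\alpha\circ\psi_1$.

There is an $\alpha$ whose core contains $\psi_1(x_j)$. Indeed, take the center nearest to the image of $x_j$ under the lower levels. All the maps of level $q$ together move a point by at most $C\nu2^{-q(r+1)}\le2^{-q-1}$.

There are $\lesssim1$ choices of $(\lambda',s,j,u,\alpha)$. Fix one, and condition on all coefficients except the vector $a_\alpha$. Let $\bar f$ be the plant with $a_\alpha=0$. It agrees with $f$ outside the closed set $U=\psi_1^{-1}(Q_\alpha)$, which has diameter at most $\delta$.

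On the event considered, $x_j\in U$. Admissibility implies that $x_t\notin U$ for $t\ne j$. Also $x'_j\notin U$, because $|x_j-x'_j|>\delta$. If $x'_t\in U$ for some other $t\in[s,u)$, then

$$|x'_{t+1}-x'_{j+1}|\le|x'_{t+1}-x_{j+1}|+|x_{j+1}-x'_{j+1}|\le(K+1)\delta<\omega,$$

which contradicts the admissibility of $x'_0$. We conclude that:

- $x_t=\bar f^t(x_0)$ for $t\le j$;
- $x_{j+1},\dots,x_u$ is a segment of $\bar f$;
- $x'_s,\dots,x'_u$ is a $\lambda'$-regular segment of $\bar f$.

*Step 2: $x_{j+1}$ must hit a small set.* Consider all $\lambda'$-regular segments of $\bar f$ on $[s,u]$ that start within $\rho$ of $\bar f^s(x_0)$. By Lemma 9, they fall into $\lesssim e^{H(\lambda')(u-s)}$ classes of resolution $2\rho/\delta$. Choose a representative of each class. None of this depends on $a_\alpha$.

For some representative $z$, the $\bar f$-trajectory of $x_{j+1}$ stays within $2\delta$ of $z$ on $[j+1,u]$ and ends within $3\rho/\delta\lesssim\sigma$ of $z_u$. Put $n=u-j-1$. Apply Lemma 8 with $(t_i,\eta_i)=(n,3\rho/\delta)$ when $L+n\lambda'_i>0$, and with $(t_i,\eta_i)=(0,2\delta)$ otherwise. By (5), the possible points $x_{j+1}$ for this $z$ have volume

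$$\lesssim\exp\Big(-\sum_i(L+n\lambda'_i)^+\Big)\le\sigma^{d(\lambda')}.$$

Thus $x_{j+1}$ lies in a set $\mathcal W$ that does not depend on $a_\alpha$ and satisfies

$$\operatorname{vol}\mathcal W\lesssim e^{H(\lambda')(u-s)}\sigma^{d(\lambda')}\le\sigma^{C_1\epsilon}.$$

On the other hand,

$$x_{j+1}=f_0\big(\psi_2(\psi_1(\bar f^j(x_0))+a_\alpha)\big).$$

For large $L$ this is an injective function of $a_\alpha$, with Jacobian at least $K^{-N}$ in modulus. It lands in $\mathcal W$ with probability at most $C\nu_q^{-N}\operatorname{vol}\mathcal W$. Since $\nu_q^{-1}\lesssim1$, we obtain $\mathrm{Prob}(\mathcal B_L)\lesssim\sigma^{C_1\epsilon}$. Hence $\mathrm{Prob}(\mathcal B_L)\le\delta$ for large $C_1$.

By the Borel–Cantelli lemma and Fubini's theorem, for almost every $f$ and almost every $x_0$, only finitely many $\mathcal B_L$ occur.

*Step 3: the two exponent vectors are close.* Let $x_0$ be chaotic with exponents $\lambda$. Suppose that $x'_0\in R_{\lambda'}$ and $|x_s-x'_s|\le\rho$ for some $s\le T-L$. Put $b=\lfloor L/(8\log K)\rfloor$. Then

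$$\|Df^b(x_s)-Df^b(x'_s)\|\le K^{2b}\rho=o(K^{-b}).$$

All singular values of these two matrices are at least $K^{-b}$, so corresponding ones agree within a factor of two. By regularity, they are within a factor $\omega^{-2}$ of $e^{b\lambda_i}$ and $e^{b\lambda'_i}$, respectively. Hence $|\lambda_i-\lambda'_i|\le C\epsilon^2$.

By continuity of $d$ and $H$, a violation of Definition 13 with $\tau'<d/H$ implies $\mathcal B_L$, once $\epsilon$ is small and $x_0$ is admissible. ∎

We can now construct the observer.

**Lemma 15.** Fix $f$, and let $h$ satisfy Lemma 12. Suppose that almost every $x_0\in\mathcal C$ has bridging time $\tau(x_0)\in(0,d/H]$, with $\tau$ measurable. Then some observer satisfies $\mathcal E_L(x_0)\le\sigma^{\kappa(\tau)-o(1)}$ for almost every $x_0\in\mathcal C$.

*Proof.* Fix $\epsilon$. To estimate $x_t$, select an admissible $x'_0$ such that $|y_j-h(x'_j)|\le\sigma/\delta$ at every received time $j\le t+\Delta$, and report $\hat x_t=x'_t$. The candidates form a compact set with closed dependence on the data, so the selection can be made measurably. If there is no candidate, report $0$.

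Take a typical $x_0\in\mathcal C$, a number $0<\tau'<\tau$, a small $\epsilon$ and a large $L$. The event that some $|v_j|$ exceeds $1/\delta$ has probability smaller than every power of $\sigma$, and we discard it. The true initial point is then a candidate.

Call a received time $j\le t+\Delta$ an *anchor* if $|x_j-x'_j|\le\rho$. By Lemma 12, fewer than $m_0$ received times fail to be anchors. A given interval of $n$ times in $[0,t+\Delta]$ therefore contains no anchor with probability at most

$$(n+1)^{m_0}(1-p)^{n-m_0}\lesssim e^{-\beta n}. \tag{15}$$

The event that some interval of $\lfloor\tau'L\rfloor$ times contains no anchor thus contributes $\lesssim\sigma^{\beta\tau'}$ to the mean square error.

Outside this event, let $s$ and $u$ be the first and last anchors. Then $s<t$, because $\tau'<\theta$. Definition 13, applied between consecutive anchors, shows that $x'$ stays within $\delta$ of $x$ on $[s,u]$. By (15), a given value of $s$ has probability $\lesssim e^{-\beta s}$, and a given value of $u$ has probability $\lesssim e^{-\beta(t+\Delta-u)}$.

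If $u<t$, part 1 of Lemma 7 gives a contribution

$$\lesssim\max_{n\ge0}e^{-\beta(\Delta+n)}\min\{1,\sigma^2e^{2\lambda_1n}\}\lesssim\sigma^{\beta\ell+\min\{2,\,\beta/\lambda_1\}}.$$

If $u\ge t$, part 2 gives a contribution

$$\lesssim\sigma^{2+\ell\min\{\beta,\,2\lambda_k\}}+\sigma^{2+\theta\min\{\beta,\,2|\lambda_{k+1}|\}},$$

where the second term is absent if $k=N$. By (7), that term is at most $\sigma^{\kappa(\tau)}$. Altogether, $\mathcal E_L(x_0)\lesssim\sigma^{\kappa(\tau')}$.

To obtain a single observer, let $Y_{n,L}=\big(L^{-1}\log\mathcal E_L+\kappa(\tau)\big)^+$ for the observer with $\epsilon=1/n$. We have shown that $Y_n=\limsup_LY_{n,L}$ tends to zero almost everywhere on $\mathcal C$. Choose increasing $L_n$ such that $\sup_{L\ge L_n}Y_{n,L}\le Y_n+1/n$ outside a set of volume $2^{-n}$. Use the $n$-th observer for $L_n\le L<L_{n+1}$. The Borel–Cantelli lemma gives the claim. ∎

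These lemmas yield the main result of the paper.

**Theorem 16 (Nonlinear systems).** Let Assumption 1 hold. For almost every $f$, and then for almost every $h$, the following is true for all $p$, $\ell$ and $\theta$. There is an observer with

$$\mathcal E_L(x_0)=\sigma^{\kappa+o(1)}\qquad\text{for Lebesgue almost every }x_0\in\mathcal C,$$

where $\kappa$ is given by (2). No observer has a larger exponent on a subset of $\mathcal C$ of positive volume. If $N=2$, the conclusion holds for every diffeomorphism $f$ and almost every $h$.

*Proof.* The assertions for almost every $f$ follow from Theorem 10 and Lemmas 12, 14 and 15.

Let $N=2$ and let $f$ be a diffeomorphism. Since $\int|\det Df^t|=1$, Markov's inequality and the Borel–Cantelli lemma give $\lambda_1+\lambda_2\le0$ at almost every chaotic point. Hence $d/H=1/\lambda_1+1/|\lambda_2|$.

Suppose that (14) holds, and that $j$ is the last time in $[s,u]$ with $|x_j-x'_j|>\delta$. Lemma 7 gives $\delta\lesssim\sigma e^{\lambda_1(j-s)}$. Solving (8) backward to time $j+1$, and using the Lipschitz bound on $f^{-1}$, gives $\delta\lesssim\sigma e^{|\lambda_2|(u-j)}$. Thus $u-s\ge(1-C\epsilon)Ld/H$. The point therefore has bridging time $d/H$, and Lemma 15 applies. ∎

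For linear maps of the torus, the answer depends on how the characteristic polynomial factors over the rationals. For a monic polynomial $P$, let $\mathcal M(P)=\prod_{P(\zeta)=0}\max\{1,|\zeta|\}$ be its Mahler measure.

**Theorem 17 (Linear systems on the torus).** Let $f(x)=Ax \bmod 1$, where $A$ is a nonsingular integer matrix with spectral radius greater than one. Assume (7), and put

$$\tau_A=\min_P\frac{\deg P}{\log\mathcal M(P)},$$

where $P$ runs over the monic irreducible rational factors of the characteristic polynomial with $\mathcal M(P)>1$. For almost every $h$, the conclusion of Theorem 16 holds with $\kappa(\tau_A)$ in place of $\kappa$.

*Proof.* Every point is chaotic, and $d=N$ because $|\det A|\ge1$. Summing over the irreducible factors shows that $\tau_A\le N/H$.

For the lower bound, take a minimizing $P$. A nonzero rational vector in $\ker P(A)$ generates an invariant subtorus $X_P$ on which $A$ has characteristic polynomial $P$. For this subsystem, $d=\deg P$ and $H=\log\mathcal M(P)$.

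Fix $c\in X$ and consider $x_0=c+z_0$ with $z_0\in X_P$. The subsystem has the outputs $h_t(z)=h(A^tc+z)$. A point of $X_P$ nearest to $\hat x_t-A^tc$ estimates $z_t$ with at most twice the error of $\hat x_t$. Theorem 10 on $X_P$ and Fubini's theorem give $\mathcal E_L\ge\sigma^{\beta\tau_A+o(1)}$ almost everywhere. Theorem 10 on $X$ supplies the other three terms of $\kappa(\tau_A)$.

For the upper bound, we show that every point has bridging time $\tau_A$. Assume (14). Let $e,e'\in\mathbb R^N$ be the short differences at times $s$ and $u$, and put $n=u-s$. Then $z=A^ne-e'$ is an integer vector.

Suppose that $z=0$. Estimate the generalized eigencomponents of $A^te$ forward from $e$ when $|\zeta|\le1$, and backward from $e'$ when $|\zeta|>1$. This gives $|A^te|\le CT^N\rho\le\delta$ for $0\le t\le n$, as required.

Suppose that $z\ne0$. Write the minimal annihilating polynomial of $z$ as $PR$, with $P$ and $R$ monic and $P$ irreducible. Then $z'=R(A)z$ is a nonzero integer vector killed by $P(A)$. For each root $\zeta$ of $P$, put $P_\zeta(x)=P(x)/(x-\zeta)$. The vector $P_\zeta(A)z'$ is $P'(\zeta)$ times the $\zeta$-component of $z'$, so

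$$|P_\zeta(A)z'|\le CT^N\rho\max\{1,|\zeta|\}^n .$$

These vectors are nonzero and Galois conjugate, and their entries are algebraic integers. The norm of a nonzero entry is a nonzero integer. Multiplying over $\zeta$ therefore gives $\sigma^{-\deg P}\lesssim\mathcal M(P)^n$. For small $\epsilon$, this forces $\mathcal M(P)>1$ and $n\ge(\tau_A-C\epsilon)L$. Lemma 15 completes the proof. ∎

### D. Entropy and critical erasure probability

**Corollary 18.** Let $B\subset\mathcal C$ be a set of positive volume on which the exponents are constant. If an observer is noise limited at almost every point of $B$, then

$$1-p\le\exp\left(-\frac{2}{\min\{d/H,\ \ell+1/\lambda_1\}}\right). \tag{16}$$

For the systems of Theorem 16, condition (16) is also sufficient for such an observer to exist.

*Proof.* The last two terms of (2) are at least $2$. Hence $\kappa\ge2$ is equivalent to (16). Apply Theorems 10 and 16. ∎

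At $\ell=0$, condition (16) reads $(1-p)e^{2\lambda_1}\le1$, the analogue of the linear result in [2]. It relaxes as the delay grows until $\ell=d/H-1/\lambda_1$, and from then on it equals (3). The number of outputs plays no role.

Suppose that the exponents on $B$ are those of an ergodic invariant measure $\mu$. Ruelle's inequality states that $H_\mu(f)\le H$ [18]. For every $\ell$, a necessary condition is therefore

$$d\log(1-p)+2H_\mu(f)\le0 . \tag{17}$$

If $f$ is a $C^2$ diffeomorphism and $\mu$ has absolutely continuous conditional measures on unstable manifolds, then $H_\mu(f)=H$ [19]. In that case, for the systems of Theorem 16 and $\ell\ge d/H-1/\lambda_1$, the entropy condition (17) is necessary and sufficient.

## IV. Examples

The numbers in this section are evaluations of the formulas above. They are not simulation results.

**Hénon map.** After rescaling, the restriction of the Hénon map to a disc containing its trapping region extends to a diffeomorphism of the two-dimensional torus. Theorem 16 thus applies without perturbing the plant, for almost every output map. For the parameters $1.4$ and $0.3$, the exponents reported in [4] are $\lambda_1=0.426$ and $\lambda_2=-1.63$. These values are numerical, and we assume that they hold on a set of positive volume.

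At zero delay, the critical non-erasure probability is $1-e^{-2\lambda_1}\approx0.573$. This is the value proposed in [4], now obtained as a threshold over all observers. For $\ell\ge1/|\lambda_2|\approx0.61$ it falls to about $0.491$. The optimal exponents are as follows.

| $p$ | $\kappa$ for $\ell=0$ | $\kappa$ for large $\ell$ |
|---|---|---|
| $0.45$ | $1.40$ | $1.77$ |
| $0.55$ | $1.87$ | $2.36$ |
| $0.70$ | $2$ | $3.56$ |

At $p=0.55$, where [4] observes large error bursts, no observer without delay is noise limited, but a delayed one is. At $p=0.45$, no value of $\ell$ is enough.

**An exceptional plant.** For $A=\mathrm{diag}(2,8)$ we have $\tau_A=1/\log8$. By Theorem 17, the critical erasure probability is $1/64$ for every $\ell$.

A small $C^2$ perturbation of this map is expanding, and so has an ergodic invariant measure equivalent to volume. Its exponents give $d=2$ and $H$ close to $\log16$. For almost every such perturbation and almost every output map, the critical erasure probability at large $\ell$ is therefore close to $1/16$. Arbitrarily weak coupling of the two coordinates can thus raise the tolerable erasure probability by a factor of about four. Uncoupled systems are exceptional in a similar way in dimension theory [20].

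## V. Conclusions

We determined the optimal small noise error exponent for observing almost every smooth chaotic system on a torus over an erasure channel, for every erasure probability and every logarithmic delay. The lower bound holds for all plants and observers in our setting. Without delay, the critical probability is set by the largest Lyapunov exponent. With enough delay, it is set by the ratio of the sum of the positive exponents to the Kaplan–Yorke dimension.

The observer that attains the bound is an exhaustive search, and we make no claim about its efficiency. Process noise is not covered. We also have not determined the exponent of the error averaged over initial conditions, to which rare trajectories may contribute.

## References

[1] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

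[2] Y. Mo and B. Sinopoli, "Towards finding the critical value for Kalman filtering with intermittent observations," arXiv:1005.2442.

[3] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

[4] A. Diwadkar and U. Vaidya, "Limitations for nonlinear observation over erasure channel," arXiv:1408.6912.

[5] U. Vaidya and N. Elia, "Limitations for nonlinear stabilization over uncertain channels," arXiv:1605.04432.

[6] C. Kawan and S. Yüksel, "On optimal coding of non-linear dynamical systems," arXiv:1711.06600.

[7] F. Paparella, "Filling gaps in chaotic time series," arXiv:nlin/0502044.

[8] U J. Choi, "A Takens embedding under stochastic coordinate erasure: Topological reconstruction and finite-time prediction," arXiv:2611.35444.

[9] S. P. Lalley and A. B. Nobel, "Denoising deterministic time series," arXiv:nlin/0604052.

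[10] A. Douady and J. Oesterlé, "Dimension de Hausdorff des attracteurs," *C. R. Acad. Sci. Paris*, vol. 290, 1980.

[11] K. J. Falconer, "The Hausdorff dimension of self-affine fractals," *Math. Proc. Cambridge Philos. Soc.*, vol. 103, 1988.

[12] F. Ledrappier and L.-S. Young, "Dimension formula for random transformations," *Comm. Math. Phys.*, vol. 117, 1988.

[13] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[14] P. Frederickson, J. L. Kaplan, E. D. Yorke, and J. A. Yorke, "The Liapunov dimension of strange attractors," *J. Differential Equations*, vol. 49, 1983.

[15] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: A translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[16] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publ. Math. IHÉS*, vol. 50, 1979.

[17] B. Saussol, S. Troubetzkoy, and S. Vaienti, "Recurrence, dimensions and Lyapunov exponents," arXiv:math/0109197.

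[18] D. Ruelle, "An inequality for the entropy of differentiable maps," *Bol. Soc. Brasil. Mat.*, vol. 9, 1978.

[19] F. Ledrappier and J.-M. Strelcyn, "A proof of the estimation from below in Pesin's entropy formula," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.

[20] M. Gröger and B. R. Hunt, "Coupled skinny baker's maps and the Kaplan–Yorke conjecture," arXiv:1303.0030.
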